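\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SAT}{\textsf{SAT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\Wone}{\textsf{W[1]}}

\title{Maker-Breaker games of bounded deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By the pairing criterion of Hales and Jewett, Breaker wins the Maker-Breaker game on every hypergraph in which any $t$ hyperedges cover at least $2t$ vertices. We measure the failure of this criterion by the \emph{maximum deficiency}, the largest value of $2t-s$ over all families of $t$ hyperedges covering $s$ vertices. We prove that a game with $n$ vertices and maximum deficiency $k$ can be solved in time $n^{2k}$ times a polynomial in the size of the input, whatever its rank and its degree. This is a counterpart for games of the polynomial algorithms for \SAT\ with bounded deficiency. However, while \SAT\ is fixed-parameter tractable in the deficiency, the game is \Wone-hard, and our exponent is optimal up to a constant factor under the Exponential Time Hypothesis. We also show that the degree offers no such gradual scale. For every $r\ge 12$ and every $\Delta$, on $r$-uniform hypergraphs of maximum degree at most $\Delta$, either Breaker always wins or deciding the winner is \PSPACE-complete.
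\end{abstract}

\section{Introduction}

Tovey~\cite{tovey} observed that a CNF formula is satisfiable whenever its clauses have $r$ distinct variables each and no variable occurs more than $r$ times. Indeed, Hall's theorem then gives each clause a variable of its own. There are two classical ways to move away from this trivial case. The first is to allow more occurrences. Kratochv\'il, Savick\'y and Tuza~\cite{kst} showed that this leads directly to intractability: for clauses of size exactly $r\ge3$, as soon as the bound on the occurrences allows one unsatisfiable formula, \SAT\ is \NP-complete. The second is to let Hall's condition fail by a bounded amount $k$, called the maximum deficiency of the formula. Kullmann~\cite{kullmann} and Fleischner, Kullmann and Szeider~\cite{fks} proved that \SAT\ is polynomial for every fixed $k$, and Szeider~\cite{szeider} proved that it is fixed-parameter tractable in $k$. This parameter was later carried over to quantified formulas by Kleine B\"uning and Zhao~\cite{kbz}.

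This paper studies the same questions for positional games. In the \emph{Maker-Breaker game} on a hypergraph, two players take turns claiming unclaimed vertices, and we always let Maker start. She wins if she claims every vertex of some hyperedge, and Breaker wins otherwise. The counterpart of Tovey's observation is the pairing criterion of Hales and Jewett~\cite{hj}. If every hyperedge can be given two of its vertices, no vertex being given twice, then Breaker wins by answering each move inside the same pair. By Hall's theorem, this applies when the maximum degree is $\Delta$ and all the hyperedges have size at least $2\Delta$.

We identify a hypergraph with the family $\F$ of its hyperedges, which is given explicitly in the input. Repeated hyperedges are allowed and are counted separately. We write $\|\F\|$ for the size of the input, and $V(\A)$ for the union of a subfamily $\A\subseteq\F$. The \emph{deficiency} of $\A$ and the \emph{maximum deficiency} of $\F$ are
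\[
\delta(\A)=2|\A|-|V(\A)| \qquad\text{and}\qquad \delta^*(\F)=\max_{\A\subseteq\F}\delta(\A).
\]
The empty subfamily shows that $\delta^*(\F)\ge0$. By the defect form of Hall's theorem, $\delta^*(\F)$ is the number of copies left unmatched by a maximum matching between two copies of each hyperedge and the vertices they contain. It is therefore computable in polynomial time, and the Hales-Jewett criterion is exactly the condition $\delta^*(\F)=0$. As usual, the \emph{degree} of a vertex is the number of hyperedges containing it, the \emph{rank} of $\F$ is the largest size of a hyperedge, and $\F$ is \emph{$r$-uniform} if all its hyperedges have size $r$.

Deciding the winner of a Maker-Breaker game is \PSPACE-complete by a theorem of Schaefer~\cite{schaefer}. The rank needed for this was lowered to $6$ by Rahman and Watson~\cite{rw}, to $5$ by Koepke~\cite{koepke} and to $4$ by Galliot~\cite{galliot}. Rank $3$ is polynomial, as shown by Kutz~\cite{kutz} for linear hypergraphs and by Galliot, Gravier and Sivignon~\cite{ggs} in general. Bonnet \textit{et al.}~\cite{bonnet} proved that the game is \Wone-complete when parameterized by the number of moves. Our starting point is the work of Oijid~\cite{oijid}, who took Tovey's study of bounded degree to quantified formulas and positional games. He proved in particular that Maker-Breaker games remain \PSPACE-complete with rank $12$ and maximum degree $5$, and Galliot's construction also has bounded degree. These results leave open whether there is a tractable region around the Hales-Jewett criterion. To our knowledge, the deficiency of these games has not been studied before.

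In Section~\ref{sec:def}, we prove that a game with $n$ vertices and maximum deficiency $k$ can be solved in time $n^{2k}\|\F\|^{O(1)}$. No assumption is made on the rank, on the degree or on the length of the game. The main point is that Breaker can always choose an optimal reply that lowers the deficiency, unless Maker's move cuts off a piece that can be solved separately. As consequences, we solve in polynomial time the games of maximum degree $\Delta$ with a fixed number of hyperedges smaller than $2\Delta$, and we describe all the minimal Maker wins of deficiency one. We then show that Szeider's theorem has no analogue here under the usual assumptions. The problem is \Wone-hard in $k$, and it has no algorithm running in time $f(k)\|\F\|^{o(k)}$ unless the Exponential Time Hypothesis (ETH) fails. These lower bounds also hold for Maker-Maker games. In Section~\ref{sec:other}, we show that two other ways of relaxing the criterion lead directly to \PSPACE-completeness. In particular, the theorem of Kratochv\'il, Savick\'y and Tuza has an analogue for $r$-uniform games with $r\ge12$.

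\section{Complexity of bounded deficiency games}\label{sec:def}

\subsection{Critical hypergraphs}

For a vertex $v$, we set
\[
\F_v=\{e\setminus\{v\} : e\in\F\} \qquad\text{and}\qquad \F-v=\{e\in\F : v\notin e\}.
\]
These are the games that remain once $v$ has been claimed by Maker and by Breaker respectively. We use the standard monotonicity facts without further comment. Owning an extra vertex never harms a player, vertices lying in no hyperedge do not affect the outcome, and a Maker win remains one if hyperedges are added or shrunk. The empty family is a Breaker win, and a family with a hyperedge of size at most one is a Maker win.

Our first two lemmas are elementary. Decompositions at a cut vertex go back to Kutz~\cite{kutz}, and the second part of Lemma~\ref{lem:glue} is close to the greedy moves of~\cite{galliot}.

\begin{lemma}\label{lem:sep}
Let $\F$ be partitioned into $\A$ and $\B$. If Breaker wins on $\B$ and on $\{e\setminus V(\B): e\in\A\}$, then he wins on $\F$.
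\end{lemma}

\begin{proof}
The two games have disjoint vertex sets. Breaker answers each move in the game where it was played, and plays arbitrarily when this is impossible.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\F$ be partitioned into $\A$ and $\B$, with $V(\A)\cap V(\B)\subseteq\{v\}$.
\begin{enumerate}
\item If Breaker wins on $\A_v$, then $\F$ and $\B$ have the same outcome.
\item If Maker wins on $\A_v$ and Breaker wins on $\A$, then $\F$ and $\B_v$ have the same outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from monotonicity and Lemma~\ref{lem:sep}. For the second part, suppose that Maker wins on $\B_v$. She claims $v$, Breaker's reply leaves one of the vertex-disjoint games $\A_v$ and $\B_v$ untouched, and she wins there. If Breaker wins on $\B_v$, then he wins on $\F$ by Lemma~\ref{lem:sep} with the roles of $\A$ and $\B$ exchanged.
\end{proof}

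We say that $\F$ is \emph{critical} if $\delta(\A)<\delta(\F)$ for every proper subfamily $\A$ of $\F$. In this case $\delta^*(\F)=\delta(\F)$, and this number is positive unless $\F$ is empty. The next lemma plays the role that matching autarkies play for \SAT~\cite{kullmann,fks}.

\begin{lemma}\label{lem:crit}
If $\B\subseteq\F$ and $\delta(\B)=\delta^*(\F)$, then $\B$ and $\F$ have the same outcome. Moreover, a critical such $\B$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For every $\A\subseteq\F\setminus\B$, the inequality $\delta(\A\cup\B)\le\delta(\B)$ says that $|V(\A)\setminus V(\B)|\ge2|\A|$. Hence Breaker wins on $\{e\setminus V(\B):e\in\F\setminus\B\}$ by pairing. The first statement follows from Lemma~\ref{lem:sep} and monotonicity.

For the second statement, delete hyperedges one at a time as long as this can be done without decreasing $\delta^*$. In the final family $\B$, every proper subfamily has deficiency less than $\delta^*(\B)=\delta^*(\F)$. Thus $\delta(\B)=\delta^*(\F)$ and $\B$ is critical.
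\end{proof}

We will use three more facts. First, $|V(\cdot)|$ is submodular, so for any two subfamilies $\A$ and $\B$ of a hypergraph,
\begin{equation}\label{eq:super}
\delta(\A\cup\B)+\delta(\A\cap\B)\ge\delta(\A)+\delta(\B).
\end{equation}
Second, if $\F$ is critical of deficiency $k$ and $v\in V(\F)$, then $\F_v$ is critical of deficiency $k+1$. Indeed, removing $v$ adds one to the deficiency of $\F$, and at most one to that of each subfamily. Third, $\delta$ is additive over connected components, so each component $\A$ of a critical hypergraph $\G$ has $\delta(\A)=\delta(\G)-\delta(\G\setminus\A)\ge1$.

\subsection{Fixed deficiency is polynomial}

Starting from a critical hypergraph, Maker's move raises the maximum deficiency by one, and Breaker's reply lowers it by at least one. This alone does not bound the depth of the search, since the deficiency could stay constant during the whole game. Unlike a \SAT\ algorithm, we are also not free to choose the vertex on which we branch.

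Let $\F$ be a nonempty critical hypergraph whose hyperedges have size at least two. We call a vertex $v\in V(\F)$ \emph{splitting} if some connected component of $\F_v$ has deficiency exactly one. The next two lemmas deal with the two kinds of vertices.

\begin{lemma}\label{lem:reply}
Let $\F$ be as above, with $\delta(\F)=k$. Let $v\in V(\F)$ be a vertex that is not splitting, and let $\G=\F_v$. For every $u\in V(\G)$, there is a vertex $w\in V(\G)$ such that
\begin{enumerate}
\item $\delta^*(\G-w)\le k-1$, and
\item if Breaker wins on $\G-u$, then he wins on $\G-w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\delta(\G)=k+1$ and that every proper subfamily of $\G$ has deficiency at most $k$. If $\delta^*(\G-u)\le k-1$, we take $w=u$. Otherwise, let $\B\subseteq\G-u$ be inclusion-minimal with $\delta(\B)=k$, and let $\A=\G\setminus\B$. The family $\A$ is not empty, as it contains the hyperedges through $u$.

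Suppose that $V(\A)\cap V(\B)=\emptyset$. Then $\A$ is a union of components of $\G$, and $\delta(\A)=1$. Each component has positive deficiency, so $\A$ is a single component and $v$ is splitting, a contradiction. Hence there is a vertex $w\in V(\A)\cap V(\B)$. Fix a hyperedge $e\in\A$ containing $w$. We have
\[
\B\subseteq\G\setminus\{e\},\qquad \G-w\subseteq\G\setminus\{e\},\qquad \delta^*(\G\setminus\{e\})=k=\delta(\B).
\]

If Breaker wins on $\G-u$, then he wins on its subfamily $\B$. By Lemma~\ref{lem:crit} he wins on $\G\setminus\{e\}$, and therefore on $\G-w$. This proves the second property.

For the first property, suppose that some $\B'\subseteq\G-w$ has deficiency $k$. The family $\B\cup\B'$ avoids $e$, so its deficiency is at most $k$. By~\eqref{eq:super}, $\delta(\B\cap\B')\ge k$, and thus $\delta(\B\cap\B')=k$. But $\B$ has a hyperedge containing $w$ and $\B'$ has none. So $\B\cap\B'$ is a proper subfamily of $\B$, which contradicts the choice of $\B$.
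\end{proof}

\begin{lemma}\label{lem:split}
Let $\F$ be as above, with $\delta(\F)=k$, and let $v$ be splitting. Partition $\F$ into $\A$ and $\B$ so that $\A_v$ is a component of $\F_v$ of deficiency one. Then $\A$ and $\B$ are nonempty, $\A_v$ is critical, and both $\B$ and $\B_v$ have maximum deficiency at most $k$. Moreover:
\begin{enumerate}
\item If Breaker wins on $\A_v$, then $\F$ and $\B$ have the same outcome.
\item If Maker wins on $\A_v$ and $v\notin V(\A)$, then she wins on $\F$.
\item If Maker wins on $\A_v$ and $v\in V(\A)$, then $\F$ and $\B_v$ have the same outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
By additivity, $\delta(\B_v)=k\ge1$, so both parts are nonempty. The bounds on $\delta^*(\B)$ and $\delta^*(\B_v)$ hold because these are proper subfamilies of $\F$ and $\F_v$. For every proper subfamily $\A'$ of $\A$, we have $\delta(\A'_v)+k=\delta(\A'_v\cup\B_v)\le k$. Hence $\delta(\A'_v)\le0$, and $\A_v$ is critical.

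The first case is Lemma~\ref{lem:glue}(1). In the second case, $\A_v=\A\subseteq\F$. In the third case, $\delta(\A)=\delta(\A_v)-1=0$, and $\delta(\A')\le\delta(\A'_v)\le0$ for every proper subfamily $\A'$. So Breaker wins on $\A$ by pairing, and Lemma~\ref{lem:glue}(2) applies.
\end{proof}

\begin{theorem}\label{thm:algo}
The winner of the Maker-Breaker game on a hypergraph $\F$ with $n\ge2$ vertices and maximum deficiency $k$ can be computed in time $n^{2k}\|\F\|^{O(1)}$.
\end{theorem}

\begin{proof}
We use the following recursive algorithm, in which $k$ is the maximum deficiency of the current hypergraph.
\begin{enumerate}
\item Replace $\F$ by a critical subfamily of deficiency $k$, using Lemma~\ref{lem:crit}.
\item If $\F$ is empty, Breaker wins. If $\F$ has a hyperedge of size at most one, Maker wins.
\item If $\F$ has a splitting vertex $v$, take $\A$ and $\B$ as in Lemma~\ref{lem:split} and solve $\A_v$. According to that lemma, either declare Maker the winner, or return the outcome of one of $\B$ and $\B_v$.
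\item Otherwise, solve $\F_v-w$ for all $v\in V(\F)$ and $w\in V(\F_v)$ such that $\delta^*(\F_v-w)\le k-1$. Maker wins if and only if there is a vertex $v$ for which all these games are Maker wins.
\end{enumerate}
Steps 1 and 3 are correct by Lemmas~\ref{lem:crit} and~\ref{lem:split}. In step 4, Lemma~\ref{lem:reply} shows that if Breaker has a winning reply to $v$, then he has one among those examined.

Apart from its recursive calls, each call computes polynomially many bipartite matchings and connected components. We claim that an input with at most $m$ hyperedges, where $m\ge1$, and maximum deficiency at most $k$ produces at most $(2m-1)n^{2k}$ calls in total. The proof is by induction on the number of hyperedges, which decreases in every recursive call. The claim is clear if the algorithm stops at step 2, and otherwise $k\ge1$. In step 3, the number of calls is at most
\[
1+(2|\A|-1)n^{2}+(2|\B|-1)n^{2k}\le(2m-1)n^{2k},
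\]
since $|\A|+|\B|\le m$. In step 4, it is at most
\[
1+n(n-1)(2m-1)n^{2k-2}\le(2m-1)n^{2k}.\qedhere
\]
\end{proof}

In terms of degrees, Theorem~\ref{thm:algo} says that the Hales-Jewett criterion tolerates any fixed number of exceptions. The degree itself does not have to be bounded.

\begin{corollary}
Let $\F$ have maximum degree at most $\Delta$, and suppose that all but $c$ of its hyperedges have size at least $2\Delta$. Any position of the game on $\F$ in which Maker owns $h$ vertices and is to move can be solved in time $n^{4c+2h}\|\F\|^{O(1)}$.
\end{corollary}

\begin{proof}
For every $\A\subseteq\F$, we have $\Delta|V(\A)|\ge\sum_{e\in\A}|e|\ge2\Delta(|\A|-c)$. Hence $\delta^*(\F)\le2c$. Each vertex of Maker adds at most one to the maximum deficiency, and the vertices of Breaker only delete hyperedges.
\end{proof}

A \emph{minimal Maker win} is a Maker win all of whose proper subfamilies are Breaker wins. These are the counterparts of minimally unsatisfiable formulas, which have more clauses than variables~\cite{al} and have a tree structure when the difference is one~\cite{al,ddk}. We obtain the same picture for games.

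Consider a rooted tree in which every internal node has two children, and take its nodes as vertices. For each leaf, choose one hyperedge made of this leaf and some of its ancestors. If every internal node lies in a hyperedge coming from each of its two subtrees, we call the result a \emph{tree hypergraph}. Choosing all the ancestors in a complete binary tree gives the classical example showing that the Erd\H{o}s-Selfridge criterion~\cite{es} is tight.

\begin{corollary}
Every minimal Maker win is critical, and so has at most $2|\F|-1$ vertices. For every fixed $k$, the minimal Maker wins of deficiency $k$ can be recognized in polynomial time. Those of deficiency one are exactly the tree hypergraphs.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:crit}. For the second, check that $\delta(\F)=\delta^*(\F)=k$, and apply Theorem~\ref{thm:algo} to $\F$ and to each $\F\setminus\{e\}$.

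For the last statement, note that a critical Maker win of deficiency one is minimal, since its proper subfamilies have pairings. A tree hypergraph is either a single hyperedge of size one, or is obtained from two vertex-disjoint tree hypergraphs by adding a new vertex $v$ to at least one hyperedge of each. By induction, the two parts are critical Maker wins of deficiency one. Maker then wins by claiming $v$, and the total deficiency is $1+1-1=1$. A proper subfamily either contains no whole part, or contains one whole part and therefore covers $v$. In both cases its deficiency is at most zero, so the hypergraph is critical.

Conversely, let $\F$ be a minimal Maker win of deficiency one that is not a single hyperedge of size one. Its hyperedges have size at least two. By Lemma~\ref{lem:reply}, a winning first move $v$ is splitting. As $\delta(\F_v)=2$, the hypergraph $\F_v$ has two components $\A_v$ and $\B_v$ of deficiency one, and Lemma~\ref{lem:split} applies to each. By minimality, only its third case can occur. So $\A_v$ and $\B_v$ are critical Maker wins, and $v\in V(\A)\cap V(\B)$. We conclude by induction.
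\end{proof}

\subsection{The exponent must be linear in the deficiency}

Szeider~\cite{szeider} solves formulas of maximum deficiency $k$ in time $2^k$ times a polynomial. We now show that such a bound is unlikely for games. The reason is that Maker can record a number in the position of a single move, at the cost of a constant amount of deficiency.

\begin{theorem}\label{thm:lower}
Deciding the winner of a Maker-Breaker game is \Wone-hard when parameterized by the maximum deficiency. Unless ETH fails, there is no computable function $f$ such that the games of maximum deficiency at most $k$ can be solved in time $f(k)\|\F\|^{o(k)}$.
\end{theorem}

\begin{proof}
We reduce from the problem of finding a clique of size $\kappa$ in a graph with vertex set $\{1,\dots,N\}$, where $N\ge2$. This problem is \Wone-hard~\cite{df}, and has no algorithm running in time $f(\kappa)N^{o(\kappa)}$ unless ETH fails~\cite{chkx}. It suffices to build in polynomial time a hypergraph of maximum deficiency $O(\kappa)$ on which Maker wins if and only if the clique exists.

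\medskip\noindent\textbf{Threshold formulas.}
A \emph{threshold formula} has variables $\xi_1,\dots,\xi_\ell$ with values in $\{1,\dots,N\}$. Its literals are of the form $[\xi_a\le t]$ or $[\xi_a>t]$, where the \emph{threshold} $t$ satisfies $1\le t<N$. The formula is a conjunction of clauses, and each clause is a disjunction of literals on distinct variables.

We encode the clique problem with $\ell=2\kappa$ variables $\eta_a,\eta'_a$, for $1\le a\le\kappa$, much as it is encoded by boxes in~\cite{chan}. The clauses
\[
[\eta_a\le t]\vee[\eta'_a>t] \qquad\text{and}\qquad [\eta'_a\le t]\vee[\eta_a>t] \qquad (1\le t<N)
\]
force $\eta_a=\eta'_a$. For all $a<b$ and all vertices $s,t$ that are equal or not adjacent, we add the clause
\[
[\eta_a\le s-1]\vee[\eta'_a>s]\vee[\eta_b\le t-1]\vee[\eta'_b>t],
\]
leaving out the literals with threshold $0$ or $N$, which are always false. Given the equalities, this clause forbids exactly $(\eta_a,\eta_b)=(s,t)$. So the formula is satisfiable if and only if the clique exists.

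\medskip\noindent\textbf{Construction.}
Given a threshold formula on $\xi_1,\dots,\xi_\ell$, we build $\F$ as follows.
\begin{enumerate}
\item We create three vertices $z$, $y$ and $q$.
\item A \emph{switch} is a hyperedge $\{c,h\}$ on two new vertices. We create a switch $\{c_\gamma,h_\gamma\}$ for each clause $\gamma$, and a switch $\{c_{a,j},h_{a,j}\}$ for all $1\le a\le\ell$ and $1\le j\le N+1$.
\item We add the hyperedge $D$ consisting of $z$, $q$ and the vertex $h$ of every switch.
\item For each variable $\xi_a$, we create a \emph{gadget} with its own vertices $w$, $x_0,\dots,x_{N+1}$ and $p_1,\dots,p_{N+1}$, where we omit the index $a$. Its \emph{path} hyperedges are, for $1\le j\le N+1$,
\begin{multline*}
E_j=\{x_{j-1},x_j,p_j,c_{a,j}\}\\ \cup\{c_\gamma : \gamma\text{ has a literal on $\xi_a$ with threshold } j-1\}.
\end{multline*}
Its two \emph{threat} hyperedges are $\{x_0,x_1,w\}$ and $\{x_N,x_{N+1},w\}$. Its two \emph{final} hyperedges are
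\begin{align*}
L&=\{x_0,x_1,z,y\}\cup\{c_\gamma:\gamma\text{ has no literal of the form }[\xi_a\le t]\},\\
R&=\{x_N,x_{N+1},z,y\}\cup\{c_\gamma:\gamma\text{ has no literal of the form }[\xi_a>t]\}.
\end{align*}
\end{enumerate}
Give each switch its two vertices, and give $x_j$ and $p_j$ to each $E_j$. These pairs are disjoint, and only $4\ell+1$ hyperedges receive none. Hence $\delta^*(\F)\le8\ell+2=16\kappa+2$.

In the intended play, Maker sets $\xi_a=i$ by claiming $x_i$ in the corresponding gadget, and Breaker has to answer $w$. She then claims $z$, and Breaker has to answer with the vertex $c_\gamma$ of a violated clause. The hyperedge $D$ prevents Maker from collecting the vertices $c$ beforehand.

\medskip\noindent\textbf{Maker wins if the formula is satisfiable.}
Suppose that Maker owns $x_i$ in some gadget, with $1\le i\le N$. Let $e$ be $\{x_0,x_1,w\}$ or $L$. The \emph{left attack} with target $e$ consists of $e$, of $E_1,\dots,E_i$, and of the switches whose vertex $c$ lies in one of these hyperedges. \emph{Right attacks} are defined in the same way from $E_{i+1},\dots,E_{N+1}$, with target $\{x_N,x_{N+1},w\}$ or $R$.

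Suppose that it is Maker's turn, that Breaker owns no vertex of some attack, and that Maker owns $z$ if the target is a final hyperedge. Then she wins. For a left attack, she first claims its vertices $c$, and each of these moves forces the corresponding $h$. She then claims $x_{i-1},\dots,x_0$ in this order, where claiming $x_{j-1}$ threatens $p_j$. After $x_0$, she lacks only $p_1$ in $E_1$, and only $w$ or $y$ in the target. Breaker cannot stop both threats. Right attacks are symmetric.

Now fix a satisfying assignment. In each gadget in turn, Maker claims $x_i$, where $i$ is the value of the variable. Each vertex $c$ lies in at most one path hyperedge of this gadget. So $w$ is the only unclaimed vertex common to the two attacks that target its threat hyperedges, and Breaker must claim $w$.

After this has happened in every gadget, Maker claims $z$. Let $b$ be Breaker's reply.
\begin{itemize}
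\item If $b\ne q$ and $b$ lies in no switch, Maker claims all the vertices $h$, each forcing the corresponding $c$. She then completes $D$ with $q$.
\item If $b=q$, she uses any attack that targets a final hyperedge.
\item If $b\in\{c_{a,j},h_{a,j}\}$, one of the two attacks that target the final hyperedges of gadget $a$ does not contain $E_j$. It avoids $b$, and she uses it.
\item If $b\in\{c_\gamma,h_\gamma\}$, take a true literal of $\gamma$. Suppose that it is $[\xi_a\le t]$, so that the value $i$ of $\xi_a$ is at most $t$. In gadget $a$, the vertex $c_\gamma$ is not in $L$, and $E_{t+1}$ is the only path hyperedge containing it. Thus the left attack with target $L$ avoids $b$. If the literal is $[\xi_a>t]$, then $i\ge t+1$, and the right attack with target $R$ avoids $b$.
\end{itemize}
Maker wins in every case.

\medskip\noindent\textbf{Breaker wins if the formula is unsatisfiable.}
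We use two kinds of families of disjoint pairs inside a gadget. We say that a pair \emph{covers} the hyperedges that contain it.
\begin{itemize}
\item For $1\le i\le N$, the family $O_i$ consists of $\{x_{j-1},p_j\}$ for $1\le j\le i$, and $\{x_j,p_j\}$ for $i<j\le N+1$. It covers every path hyperedge, and it uses all the vertices of the gadget except $x_i$ and $w$.
\item For $2\le j\le N$, the family $I_j$ consists of $\{x_0,x_1\}$, $\{x_N,x_{N+1}\}$, the pairs $\{x_s,p_s\}$ for $2\le s<j$, and the pairs $\{x_{s-1},p_s\}$ for $j<s\le N$. It covers every hyperedge of the gadget other than $E_j$, including the threat and final hyperedges.
\end{itemize}

A gadget is \emph{fresh} if all its vertices are unclaimed. It is \emph{set to $i$}, for $1\le i\le N$, if Maker owns $x_i$, Breaker owns $w$, and its other vertices are unclaimed. It is \emph{closed} if there is a family of disjoint pairs of its unclaimed vertices covering all its hyperedges that contain no vertex of Breaker.

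When Maker plays in a fresh gadget, Breaker replies as follows.
\begin{center}
\begin{tabular}{l|c|l}
Maker's move & Reply & New state\\ \hline
$x_i$ with $1\le i\le N$ & $w$ & set to $i$\\
$p_j$ with $2\le j\le N$ & $x_j$ & closed, by $I_j$\\
$x_{N+1}$ & $x_N$ & closed, by $I_N$\\
$x_0$, $p_1$, $p_{N+1}$ or $w$ & $x_1$ & closed, by $I_2$
\end{tabular}
\end{center}
In the last three rows, the reply lies in the one hyperedge left out by the family. The pair containing the reply is discarded, and no remaining pair contains Maker's move.

Consequently, in a fresh, set or closed gadget, Breaker can claim a vertex of every path and threat hyperedge, moving second and playing only inside the gadget. In a gadget set to $i$, he does so with $O_i$. We call this his \emph{local defence}.

A position with Maker to move is \emph{regular} if:
\begin{itemize}
\item $z$, $y$ and $q$ are unclaimed;
\item every gadget is fresh, set or closed;
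\item in every switch, either both vertices are unclaimed, or Maker owns $h$ and Breaker owns $c$.
\end{itemize}
The initial position is regular. If Maker claims a vertex $h$, Breaker claims the corresponding $c$. If she plays in a fresh gadget, he follows the table. If she claims a paired vertex of a closed gadget, he claims its partner. In these three cases, the position remains regular.

Since $z$ is unclaimed in a regular position, Maker eventually makes another kind of move. We show that Breaker then wins. After the reply given below, he uses the local defence in each gadget and pairs the two vertices of each untouched switch, except where a change is stated. It remains to check in each case that he also stops $D$ and the final hyperedges.
\begin{enumerate}
\item \emph{Maker claims $y$, $q$ or an unpaired vertex of a closed gadget.} Breaker claims $z$, which lies in $D$ and in every final hyperedge.

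\item \emph{Maker claims a vertex $c$.} Breaker claims the corresponding $h$, which lies in that switch and in $D$. The pair $\{z,y\}$ covers the final hyperedges.

\item \emph{Maker plays in gadget $a$, which is set to $i$.} Her vertex lies in the pair of $O_i$ that contains some $p_j$. Let $x$ be the other vertex of this pair. If Breaker owns $c_{a,j}$, then $E_j$ needs no pair, and he claims $z$. Otherwise, the switch $\{c_{a,j},h_{a,j}\}$ is untouched. He claims $h_{a,j}$, which lies in this switch and in $D$. He then covers $E_j$ with $\{x,c_{a,j}\}$ and the final hyperedges with $\{z,y\}$. In both situations, he keeps the other pairs of $O_i$.

\item \emph{Maker claims $z$.} Extend the values of the set gadgets to an assignment of all the variables, and let $\gamma$ be a clause that it violates. If $c_\gamma$ is unclaimed, Breaker claims it and covers $D$ with $\{h_\gamma,q\}$. Otherwise he already owns $c_\gamma$, and he claims $q$.

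Consider a gadget $a$. If it is closed, or if $\xi_a$ does not occur in $\gamma$, its final hyperedges are already covered or contain a vertex of Breaker. Otherwise, let $t$ be the threshold of the literal of $\gamma$ on $\xi_a$, and let $j=t+1$. Then $2\le j\le N$, and Breaker owns the vertex $c_\gamma$ of $E_j$. If the gadget is fresh, he uses $I_j$.

Suppose finally that the gadget is set to $i$, so that the literal is false for the value $i$. If the literal is $[\xi_a\le t]$, then $j\le i$ and $c_\gamma\in R$. Breaker uses the pairs of $I_j$ that cover $E_1,\dots,E_{j-1}$, and the pairs of $O_i$ that cover $E_{j+1},\dots,E_{N+1}$. The former use only vertices $x_s$ with $s<j$, and the latter only vertices $x_s$ with $s\ge j$ and $s\neq i$. So these pairs are disjoint and unclaimed, and $\{x_0,x_1\}$ covers $L$. If the literal is $[\xi_a>t]$, then $i<j$ and $c_\gamma\in L$. He symmetrically uses $O_i$ for $E_1,\dots,E_{j-1}$ and $I_j$ for $E_{j+1},\dots,E_{N+1}$, and $\{x_N,x_{N+1}\}$ covers $R$.
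\end{enumerate}
In each case, the pairs and the local defences in use occupy pairwise disjoint sets of vertices. Breaker answers each later move in the set where it was played, and thus claims a vertex of every hyperedge.
\end{proof}

In the \emph{Maker-Maker} convention, the first player to claim a whole hyperedge wins. The reduction of Oijid~\cite{oijid} from one convention to the other was designed to control the degree, and it also controls the deficiency.

\begin{corollary}
The two lower bounds of Theorem~\ref{thm:lower} also hold for deciding whether the first player wins a Maker-Maker game.
\end{corollary}

\begin{proof}
For each hyperedge $e$ of $\F$, create two vertices $a_e$ and $b_e$, add $a_e$ to $e$, and add the hyperedge $\{a_e,b_e\}$. Each new hyperedge can be given its own two vertices, so $\delta^*$ does not increase.

If Maker wins on $\F$, the first player claims all the vertices $a_e$, forcing the replies $b_e$. Every hyperedge then contains one of her vertices, so she can safely follow Maker's strategy. If Breaker wins on $\F$, the second player follows his strategy and pairs each $a_e$ with $b_e$.
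\end{proof}

We do not know whether Theorem~\ref{thm:algo} extends to Maker-Maker games. Its proof relies on monotonicity, which fails in that convention.

\section{Other relaxations of the pairing criterion}\label{sec:other}

The Hales-Jewett criterion can also be relaxed by allowing a larger degree, or by allowing several hyperedges to share a pair. In this section, we show that neither gives a scale of polynomial cases.

\subsection{Uniform games are trivial or \PSPACE-complete}

Let $D(r)$ be the largest $\Delta$ such that Breaker wins on every $r$-uniform hypergraph of maximum degree at most $\Delta$. The pairing criterion gives $D(r)\ge\lfloor r/2\rfloor$, and the growth of $D(r)$ is the subject of Beck's Neighborhood Conjecture~\cite{beck,gebauer}. We show that for $r\ge12$ the game is already \PSPACE-complete at degree $D(r)+1$, whatever this number is. As in~\cite{kst}, the idea is to turn one nontrivial instance into a padding gadget.

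\begin{theorem}
Let $r\ge12$ and $\Delta\ge1$ be fixed. On $r$-uniform hypergraphs of maximum degree at most $\Delta$, either Breaker always wins, or deciding the winner of the Maker-Breaker game is \PSPACE-complete.
\end{theorem}

\begin{proof}
Membership in \PSPACE\ is standard. Suppose that the class contains a Maker win, and take a minimal one $\G$. By the pairing criterion, $\Delta>r/2\ge6$.

Fix a hyperedge $e$ of $\G$, and replace its vertices by new ones, one at a time and in $e$ only. Every hypergraph obtained along the way is in the class. At the end, $e$ is disjoint from the other hyperedges, so Breaker wins by minimality and Lemma~\ref{lem:sep}. Hence some step, which replaces a vertex $x$ by a new vertex $v$, turns a Maker win $\G'$ into a Breaker win $\A$. The vertex $v$ has degree one in $\A$. Moreover, $\A_v$ is obtained from $\G'$ by removing $x$ from one hyperedge, so Maker wins on $\A_v$.

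We reduce from Maker-Breaker games of rank at most $12$ and maximum degree at most $5$, which are \PSPACE-complete~\cite{oijid}. Given such a hypergraph $\F$, extend each hyperedge to size $r$ with new vertices of its own. Attach to each new vertex a separate copy of $\A$, by identifying it with the vertex $v$ of that copy. The identified vertices have degree two, so the result is $r$-uniform and has maximum degree at most $\Delta$.

By Lemma~\ref{lem:glue}(2), deleting one copy of $\A$ and removing its vertex $v$ from the remaining hyperedges does not change the outcome. Doing so for every copy gives back $\F$. Since $\A$ depends only on $r$ and $\Delta$, the reduction is polynomial.
\end{proof}

\subsection{Shared pairs}

Breaker's pairing strategy still works when several hyperedges contain the same pair. Theorem~\ref{thm:algo} solves the games in which all but a fixed number of hyperedges have a pair of their own. The last result shows that this restriction on the pairs is needed.

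\begin{theorem}
Deciding the winner of a Maker-Breaker game is \PSPACE-complete, even if a single pair of vertices is contained in all but two of the hyperedges.
\end{theorem}

\begin{proof}
Given any hypergraph $\F$, create four vertices $a,a',b,b'$. Add $a$ and $b$ to every hyperedge, and then add the hyperedges $\{a,a'\}$ and $\{b,b'\}$. By Lemma~\ref{lem:glue}(2), applied at $a$ and then at $b$, the new hypergraph has the same outcome as $\F$.
\end{proof}

\end{document}
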